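# A SHORT PROOF OF THE EQUIVALENCE OF THREE BASIC PRINCIPLES IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Mordukhovich and Shao showed that a smooth variational principle, an extremal principle and a fuzzy sum rule, all with controlled Lipschitz ranks, hold and are equivalent in the class of Banach spaces whose norm is differentiable off the origin with respect to a bornology. We give a short proof with the same constants. The extremal principle and the sum rule come from one common application of the variational principle. For the converses it is enough to find a single subgradient near an Ekeland point. The bornological implicit function theorem of the original proof is not needed, since an explicit formula turns a nonhorizontal normal to an epigraph into a subgradient. The only variational result quoted is Ekeland's principle.

*Mathematics Subject Classification.* Primary 49J52; Secondary 46B20, 58C20.

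*Key words and phrases.* Smooth variational principle, extremal principle, fuzzy sum rule, bornology, viscosity subdifferentials of controlled rank.

## 1. INTRODUCTION

This paper deals with three standard tools of nonsmooth analysis. The smooth variational principle of Borwein and Preiss [3] makes a lower semicontinuous function, bounded from below, attain a minimum after a small smooth perturbation. The extremal principle of Kruger and Mordukhovich [9] approximately separates two closed sets that can be locally pushed apart. The fuzzy sum rule provides almost opposite subgradients of two functions near a minimizer of their sum.

The relations among these tools have often been studied. Mordukhovich and Shao [13] proved that the last two are equivalent for Fréchet normals and subgradients. Zhu [14] treated general bornologies and further calculus rules; see also Ioffe [8] and Lassonde [11]. Borwein, Mordukhovich and Shao [2, Theorem 3.1] brought the smooth variational principle into the equivalence, in the class of spaces with a bornologically smooth norm. They did so by controlling the Lipschitz constants, or *ranks*, of the supporting functions, following Borwein and Ioffe [1].

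The proof in [2] is the only one known to us for this equivalence with ranks. Most of it is spent on passing from the extremal principle to the sum rule. That passage rests on a bornological implicit function theorem with Lipschitz estimates, proved by successive approximations, and on a quantitative comparison of two normals in a weighted norm.

We simplify the proof in two ways. First, we compare each of the other principles directly with the variational principle. Both forward implications are then instances of one construction, in which the ranks can be read off, and each converse needs only one subgradient. In particular, no epigraphs are used in showing that the three principles hold. Second, we remove the implicit function. If $G(x,\alpha)$ supports an epigraph, we freeze $\alpha$ instead of solving $G=0$ for it. Since $\alpha$ is a single real variable, the error is $o(\|x-x_0\|)$ for every bornology, and a smooth term of arbitrarily small rank absorbs it.

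Several ingredients are borrowed. Step 1 of the main proof is the iteration of [3], with a gauge in the sense of Li and Shi [12]; see also [10]. Doubling of variables is a standard route to fuzzy sum rules [4], and we combine it with exact penalization [5] and the usual hyperbolic smoothing of the norm. The derivation of the extremal principle and the use of Ekeland's principle in Step 3 are essentially those of [2]. The extremal pair formed by an epigraph and a hypograph comes from [2, 13]. Absorbing a remainder $o(\|x\|)$ into a smooth function is familiar from the theory of Fréchet subgradients [6, Chapter VIII]. Our contribution is its use in Proposition 2.3, for an arbitrary bornology and with control of the rank, together with the arrangement of the proof.

Section 2 contains the definitions and two auxiliary facts. Section 3 contains the theorem, its proof and some remarks.

All spaces are real Banach spaces. We write $B_r(x)$ for a closed ball, $B^*$ for the closed dual unit ball, and $\operatorname{epi}f=\{(x,\alpha)\mid \alpha\ge f(x)\}$. The indicator function $I_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere. "Lower semicontinuous" is abbreviated to l.s.c.

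## 2. SUPPORTING FUNCTIONS OF CONTROLLED RANK

We work in the setting of [2]. A *bornology* $\beta$ on $X$ is a cover of $X$ by bounded symmetric sets that is stable under positive multiples and in which any two members lie in a third. A function $g$ is *$\beta$-differentiable* at $x$, with derivative $\nabla g(x)\in X^*$, if
$$
t^{-1}\big(g(x+tv)-g(x)\big)\to\langle\nabla g(x),v\rangle\qquad(t\to0)
$$
uniformly in $v\in V$, for each $V\in\beta$. It is *$\beta$-smooth* on an open set if it is $\beta$-differentiable there and $\nabla g$ is continuous for the topology of uniform convergence on members of $\beta$.

The space $X$ is *$\beta$-smooth* if it has an equivalent norm that is $\beta$-differentiable off the origin. As in [2], distances and Lipschitz constants always refer to such a norm.

We give $X\times X$ and $X\times\mathbb R$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$ and the product bornology, again denoted by $\beta$. They are $\beta$-smooth when $X$ is, because the squared norm is $\beta$-differentiable everywhere. A $\beta$-smooth function on a product is $\beta$-smooth in each variable. On $X\times\mathbb R$, its partial derivative in the real variable is jointly continuous.

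**2.1. Definition.** Let $\lambda>0$.

(i) Let $f$ be finite at $x$. The *$\beta$-subdifferential of rank $\lambda$*, denoted by $\partial^\lambda_\beta f(x)$, consists of the derivatives $\nabla g(x)$ of all functions $g$ that are $\beta$-smooth and $\lambda$-Lipschitz near $x$ and for which $f-g$ has a local minimum at $x$.

(ii) The set of *$\beta$-normals of rank $\lambda$* to $\Omega$ at $x\in\Omega$ is $N^\lambda_\beta(x;\Omega)=\partial^\lambda_\beta I_\Omega(x)$. Here we normalize the supporting function so that $g(x)=0$ and $g\le0$ on $\Omega$ near $x$.

Both sets grow with $\lambda$. From now on $X$ is $\beta$-smooth. For $r>0$ put
$$
\rho_r(x)=(\|x\|^2+r^2)^{1/2}-r=\|(x,r)\|-r .
$$
This function is nonnegative, convex, $1$-Lipschitz and $\beta$-differentiable. It vanishes at $0$, and $\rho_r(x)\to0$ forces $x\to0$. Moreover,
$$
\rho_r(x)\ge\|x\|-r\ \text{ for all }x,\qquad \rho_r(x)\ge\|x\|/3\ \text{ if }\|x\|\ge r. \tag{2.1}
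$$
The following facts are standard.

**2.2. Lemma.** *The norm is $\beta$-smooth off the origin. If $r_n>0$, $c_n\ge0$, $c=\sum c_n<\infty$ and $(y_n)$ is bounded, then $g=\sum c_n\rho_{r_n}(\cdot-y_n)$ is convex, $c$-Lipschitz and $\beta$-smooth on $X$.*

**Proof.** The series converges because $\rho_r\le\|\cdot\|$, and its sum is convex and $c$-Lipschitz. The Lipschitz constants of its tails tend to $0$ and the members of $\beta$ are bounded, so it may be $\beta$-differentiated term by term. For $v\in V\in\beta$ and $t>0$, convexity and the Lipschitz bound give
$$
\langle\nabla g(y)-\nabla g(x),v\rangle\le\Big[\frac{g(x+tv)-g(x)}t-\langle\nabla g(x),v\rangle\Big]+\frac{2c\|y-x\|}t .
$$
Fix $t$ so that the bracket is uniformly small on $V$, and let $y\to x$. Since $V=-V$, this proves continuity of $\nabla g$. The same inequality applies to the norm at $x\ne0$. $\square$

The next proposition takes the place of the implicit function theorem. In the proof of Theorem 3.1 it is used only in the last step.

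**2.3. Proposition.** *Let $X$ be $\beta$-smooth, $f:X\to[-\infty,\infty]$, $(x_0,\alpha_0)\in\operatorname{epi}f$ and $L,\lambda>0$. If*
$$
(x^*,-s)\in N^L_\beta\big((x_0,\alpha_0);\operatorname{epi}f\big)\quad\text{and}\quad s>L/\lambda,
$$
*then $f(x_0)=\alpha_0$ and $x^*/s\in\partial^\lambda_\beta f(x_0)$.*

**Proof.** Translate $(x_0,\alpha_0)$ to the origin. Let $G$ be a supporting function for the given normal, divided by $s$, and put $h(x)=G(x,0)$. Near $0$, the function $h$ is $\beta$-smooth and Lipschitz with constant $m=L/s<\lambda$. Also $h(0)=0$ and $\nabla h(0)=x^*/s$. Since $\partial G/\partial\alpha$ is continuous and equals $-1$ at the origin, the mean value theorem gives
$$
G(x,\alpha)=h(x)-\alpha+o(|\alpha|)\qquad\text{as }(x,\alpha)\to(0,0).
$$

Near the origin, $G(x,\alpha)>0$ implies $f(x)>\alpha$. Taking $x=0$ and $\alpha\uparrow0$ gives $f(0)\ge0$, so $f(0)=0$. Next fix $c>0$ and take $\alpha=h(x)-c\|x\|$. Then $|\alpha|\le(m+c)\|x\|$, so $G(x,\alpha)=c\|x\|+o(\|x\|)>0$ for small $x\neq0$. Hence, for every $c>0$,
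$$
f(x)\ge h(x)-c\|x\|\quad\text{for all $x$ near }0. \tag{2.2}
$$

Put $c_n=2^{-n}(\lambda-m)$ for $n\ge1$. Choose radii $r_n\downarrow0$ such that (2.2) holds on $B_{r_n}(0)$ with $c=c_n/3$, and set
$$
g=h-\sum_{n\ge1}c_n\rho_{r_{n+1}} .
$$
If $0<\|x\|\le r_1$, then $r_{n+1}\le\|x\|\le r_n$ for some $n$, and (2.1) gives
$$
g(x)\le h(x)-c_n\|x\|/3\le f(x).
$$
Also $g(0)=f(0)$. By Lemma 2.2, $g$ is $\beta$-smooth and $\lambda$-Lipschitz near $0$. The series has a minimum at $0$, so $\nabla g(0)=\nabla h(0)=x^*/s$. $\square$

## 3. MAIN RESULT

A common point $\bar x$ of closed sets $\Omega_1,\Omega_2$ is *locally extremal* if it has a neighborhood $U$ such that $(\Omega_1+b)\cap\Omega_2\cap U=\emptyset$ for vectors $b$ of arbitrarily small norm; see Remark 3.2.

**3.1. Theorem** (Borwein, Mordukhovich and Shao [2]). *The following statements hold in every $\beta$-smooth space $X$, taken with its $\beta$-differentiable norm, and they are equivalent in the class of such spaces.*

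(i) (Smooth variational principle.) *Let $f:X\to(-\infty,\infty]$ be l.s.c. and bounded from below, let $\varepsilon,\gamma>0$, and let $f(\bar x)<\inf f+\varepsilon$. Then there are $x_0\in X$ and $g:X\to(-\infty,\infty]$, with $g$ being $\beta$-smooth and $(\varepsilon/\gamma)$-Lipschitz near $x_0$, such that*

- (a) $\|x_0-\bar x\|<\gamma$;
- (b) $f(x_0)<\inf f+\varepsilon$;
- (c) *$f+g$ has a local minimum at $x_0$.*

(ii) (Extremal principle.) *Let $\bar x$ be a locally extremal point of closed sets $\Omega_1,\Omega_2\subset X$. Let $\varepsilon,\nu,\xi>0$ and $\lambda=(\nu+\xi)/2$. Then there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in N^\lambda_\beta(x_i;\Omega_i)+\varepsilon B^*$, $i=1,2$, with*
$$
\|x_1^*\|+\|x_2^*\|=\nu,\qquad x_1^*+x_2^*=0 .
$$

(iii) (Enhanced fuzzy sum rule.) *Let $\varphi_1,\varphi_2:X\to[-\infty,\infty]$ be l.s.c. and finite at $\bar x$. Assume that $\varphi_1$ is $l$-Lipschitz near $\bar x$ and that $\bar x$ is a local minimizer of $\varphi_1+\varphi_2$. Let $\varepsilon,\delta>0$ and $\lambda>l$. Then there are $x_i\in B_\delta(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\delta$, $i=1,2$, such that*
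$$
0\in\partial^\lambda_\beta\varphi_1(x_1)+\partial^\lambda_\beta\varphi_2(x_2)+\varepsilon B^* .
$$

**Proof.** Step 1 proves (i). The other steps give direct derivations between the principles and do not use Step 1.

*Step 1: (i) holds.* Put $\lambda=\varepsilon/\gamma$ and $d=f(\bar x)-\inf f$. Choose $c_0\in(d/\gamma,\lambda)$, and then $r>0$ with $d/c_0+r<\gamma$. Write $\rho=\rho_r$ and $c_n=2^{-n}(\lambda-c_0)$ for $n\ge1$. Starting from $f_0=f$ and $y_0=\bar x$, define $f_n$ and choose $y_n$ so that
$$
f_n=f_{n-1}+c_{n-1}\rho(\cdot-y_{n-1}),\qquad f_n(y_n)\le\min\{f_n(y_{n-1}),\ \inf f_n+c_n/n\}.
$$
The functions $f_n$ increase with $n$. Since $f_n(y_{n-1})=f_{n-1}(y_{n-1})$, the numbers $\mu_n=f_n(y_n)$ decrease to a limit $\mu\le f(\bar x)$. For $m>n\ge1$,
$$
\inf f_n+c_n\rho(y_m-y_n)\le f_{n+1}(y_m)\le\mu_m\le\mu_n\le\inf f_n+c_n/n. \tag{3.1}
$$
Thus $\rho(y_m-y_n)\le1/n$, and $(y_n)$ converges to some $x_0$.

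By Lemma 2.2, $g=\sum_{n\ge0}c_n\rho(\cdot-y_n)$ is $\beta$-smooth and $\lambda$-Lipschitz. Let $m\to\infty$ in (3.1). Lower semicontinuity gives
$$
f_{n+1}(x_0)\le\mu\le\inf(f+g)+c_n/n .
$$
Letting $n\to\infty$ proves (c). Moreover $f(x_0)+c_0\rho(x_0-\bar x)\le\mu\le f(\bar x)$. This gives (b) and, by (2.1), $\|x_0-\bar x\|\le d/c_0+r<\gamma$.

*Step 2: (i) on $X\times X$ implies (ii) and (iii) on $X$.* Let $\eta>0$, let $\psi_1,\psi_2:B_\eta(\bar x)\to(-\infty,\infty]$ be l.s.c. and vanish at $\bar x$, and let $p:X\to\mathbb R$ be $k$-Lipschitz. Put
$$
F(x,y)=\psi_1(x)+\psi_2(y)+p(x-y)\quad\text{for }x,y\in B_\eta(\bar x),
$$
and $F=\infty$ elsewhere. Assume that $p$ is $\beta$-smooth near $x-y$ whenever $F(x,y)<\infty$, and that
$$
F(\bar x,\bar x)<\inf F+\eta^2. \tag{3.2}
$$

Apply (i) to $F$ with $(\varepsilon,\gamma)=(\eta^2,\eta)$. We get a local minimizer $(x_1,x_2)$ of $F+g$, near which $g$ is $\beta$-smooth and $\eta$-Lipschitz, with
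$$
\|x_i-\bar x\|<\eta,\qquad F(x_1,x_2)<F(\bar x,\bar x)+\eta^2. \tag{3.3}
$$
Now fix one variable at a time. The function $-p(\cdot-x_2)-g(\cdot,x_2)$ supports $\psi_1$ at $x_1$, and $-p(x_1-\cdot)-g(x_1,\cdot)$ supports $\psi_2$ at $x_2$. With $u^*=\nabla p(x_1-x_2)$, this gives
$$
-u^*\in\partial^{k+\eta}_\beta\psi_1(x_1)+\eta B^*,\qquad u^*\in\partial^{k+\eta}_\beta\psi_2(x_2)+\eta B^*. \tag{3.4}
$$

To obtain (ii), take $\eta\le\min\{\varepsilon,\xi/2\}$ with $B_\eta(\bar x)\subset U$. Take $b$ as in the definition of extremality, with $\nu\|b\|<2\eta^2$, and put
$$
\psi_i=I_{\Omega_i},\qquad p=\tfrac\nu2\|\cdot+b\|,\qquad k=\nu/2 .
$$
Then $F\ge0$ and $F(\bar x,\bar x)<\eta^2$, so (3.2) holds. If $F(x,y)<\infty$, then $x+b\ne y$, so $p$ is $\beta$-smooth near $x-y$ with derivative of norm $\nu/2$. Hence (3.3) and (3.4) give (ii) with $x_1^*=-u^*$ and $x_2^*=u^*$.

To obtain (iii), assume $\varphi_i(\bar x)=0$. Take $\eta$ so small that, on $B_\eta(\bar x)$, $\varphi_1$ is $l$-Lipschitz and $\varphi_1+\varphi_2\ge0$. Choose $r>0$ with $lr<\eta^2$, and put
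$$
\psi_i=\varphi_i,\qquad p=l\rho_r,\qquad k=l .
$$
Then $F(\bar x,\bar x)=0$. Condition (3.2) holds because, for $x,y\in B_\eta(\bar x)$,
$$
F(x,y)\ge\varphi_1(x)+l\|x-y\|+\varphi_2(y)-lr\ge\varphi_1(y)+\varphi_2(y)-lr\ge-lr .
$$
Adding the inclusions (3.4) gives
$$
0\in\partial^{l+\eta}_\beta\varphi_1(x_1)+\partial^{l+\eta}_\beta\varphi_2(x_2)+2\eta B^* .
$$
Furthermore, $|\varphi_1|\le l\eta$ on $B_\eta(\bar x)$, and (3.3) yields
$$
-l\eta\le-\varphi_1(x_2)\le\varphi_2(x_2)\le F(x_1,x_2)-\varphi_1(x_1)<\eta^2+l\eta .
$$
Thus (iii) holds once $\eta$ is small enough.

*Step 3: (iii) on $X$ implies (i) on $X$.* Given the data of (i), put $\lambda=\varepsilon/\gamma$ and choose $k$ with $(f(\bar x)-\inf f)/\gamma<k<\lambda$. We use Ekeland's principle [7] in the following form (see [10, Corollary 11]): if $f$ is l.s.c., bounded from below and finite at $\bar x$, and $k>0$, then there is $z$ such that
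$$
f(z)+k\|z-\bar x\|\le f(\bar x),\qquad f(z)\le f(x)+k\|x-z\|\ \text{ for all }x. \tag{3.5}
$$
The point $z$ satisfies the strict inequalities (a) and (b). It therefore suffices to find, for every small $\eta>0$, a point $x_0$ with
$$
\|x_0-z\|\le\eta,\qquad f(x_0)\le f(z)+\eta,\qquad \partial^\lambda_\beta f(x_0)\ne\emptyset. \tag{3.6}
$$
Indeed, the negative of a supporting function at $x_0$, extended by $\infty$, then serves as $g$. Statement (iii), applied at $z$ to $\varphi_1=k\|\cdot-z\|$ and $\varphi_2=f$, gives (3.6).

*Step 4: (ii) on $X\times\mathbb R$ implies (i) on $X$.* We again deduce (3.6) from the second inequality in (3.5). This task is unchanged by translations and by multiplying $f,k,\lambda$ by a common positive constant. Since $k<\lambda$, we may therefore assume
$$
z=0,\qquad f(0)=0,\qquad \kappa:=(1+k^2)^{1/2}<\lambda .
$$
The closed convex cone $K=\{(x,\alpha)\mid\alpha\le-k\|x\|\}$ is disjoint from $\operatorname{epi}f+(0,\tau)$ for every $\tau>0$. So the origin is a locally extremal point of $\operatorname{epi}f$ and $K$.

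Apply (ii) with $(\varepsilon,\nu,\xi)=(\eta,2,2\eta)$. It gives a normal $(x^*,-s)$ to $\operatorname{epi}f$ at a point $(x_0,\alpha_0)\in B_\eta(0)$ and a normal $(y^*,t)$ to $K$, both of rank $1+\eta$, with
$$
\|(y^*,t)\|\ge1-\eta,\qquad \|(x^*+y^*,\,t-s)\|\le2\eta. \tag{3.7}
$$
Since $K$ is stable under adding its own elements, the functional $(y^*,t)$ is nonpositive on $K$. That is, $t\ge0$ and $\|y^*\|\le kt$. Hence $1-\eta\le\kappa t$, and for small $\eta$,
$$
\min\{s,t\}\ge\frac{1-\eta}\kappa-2\eta>\frac{1+\eta}\lambda. \tag{3.8}
$$
Proposition 2.3 gives $f(x_0)=\alpha_0\le\eta$ and $x^*/s\in\partial^\lambda_\beta f(x_0)$. This proves (3.6) and the theorem. $\square$

**3.2. Remark.** In the definition of local extremality, $U$ is fixed before $b$. This is the standard meaning and the one needed by the proof in [2], although the wording there could be read as letting $U$ depend on $b$. On that reading (ii) would be false. The origin would be locally extremal for $\Omega_1=\{0\}$ and $\Omega_2=\mathbb R$, while $\Omega_2$ has no nonzero normals.

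**3.3. Remark.** As in [2], the implications pass through product spaces. Steps 4 and 2 derive (iii) on $X$ from (ii) on $X\times X\times\mathbb R$. It is noted in [2, Remark 3.2] that $X\times\mathbb R$ suffices. The theorem does not require this refinement, but Step 4 gives it as well.

Normalize the data of (iii) so that $\bar x=0$, $\varphi_i(0)=0$ and $1+l^2<\lambda^2$. Repeat Step 4 with $f=\varphi_2$ and $k=l$, taking $\{(x,\alpha)\mid\alpha\le-\varphi_1(x)\}$ as the second set. The origin is locally extremal. Near it, the second set is stable under adding small elements of $K$, so (3.7) and (3.8) remain valid.

Apply Proposition 2.3 to $\varphi_2$ and, after the reflection $\alpha\mapsto-\alpha$, to $\varphi_1$. We get $y^*/t\in\partial^\lambda_\beta\varphi_1(x_1)$ and $x^*/s\in\partial^\lambda_\beta\varphi_2(x_2)$ at points with $\|x_i\|\le\eta$ and $|\varphi_i(x_i)|\le\eta$. Finally,
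$$
\Big\|\frac{x^*}s+\frac{y^*}t\Big\|\le\frac{\|x^*+y^*\|}s+\Big\|\frac{y^*}t\Big\|\frac{|s-t|}s\le2\eta\lambda(1+\lambda),
$$
which gives (iii) for small $\eta$.

**3.4. Remark.** The perturbation in Step 1 and both penalties in Step 2 are convex. The construction in Proposition 2.3 turns a concave $G$ into a concave $g$. The same proof therefore gives the variant in [2, Remark 3.4], where the perturbation in (i) is convex and the supporting functions in (ii) and (iii) are concave.
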